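\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[sort&compress,comma,square,numbers]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\declaretheorem{theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Nb}{\mathcal{N}_{\epsilon}(P_0)}
\newcommand{\Sym}{\mathfrak{S}_n}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pval}{\mathrm{pval}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{\bf Distance and Kernel Tests of Independence Are Either Identical or Incomparable}
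\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance covariance and the Hilbert-Schmidt independence criterion are known to give the same permutation test when each kernel is a rescaled and shifted negative of the corresponding metric. We prove a strong converse. On connected sample spaces, fix any sample size $n\geq5$, any level and any number of random permutations. If either test is at least as powerful as the other against every alternative, then the kernels and metrics are related in this way and the two tests coincide. The bound $n\geq5$ is sharp, and the gap in power between different tests does not vanish as $n$ grows. The proof also shows that the full permutation tests based on Gaussian kernels, or on Euclidean distances in dimension at least two, are admissible in finite samples among all tests of the same level.
\end{abstract}

\section{Introduction}
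\label{sec:intro}

Distance covariance \cite{SRB2007,Lyons2013} and the Hilbert-Schmidt independence criterion \cite{Gretton2005,Song2007} are two standard statistics for detecting general dependence. The first is built from a metric on each sample space and the second from a kernel. Given $n$ independent pairs $(x_i,y_i)$ with common law $P$, both are used to test
\begin{align*}
&H_0: P=P_X\otimes P_Y,\\
&H_A: P\neq P_X\otimes P_Y,
\end{align*}
and both are usually calibrated by permutation.

Sejdinovic et al.\ \cite{Sejdinovic2013} showed that the population statistics agree when the kernels generate the metrics. Shen and Vogelstein \cite[Theorem 3]{SV2021} obtained an equivalence for finite samples: a metric $d$ and the kernel $\max d-d$ give the same permutation p-value, for the biased and for the unbiased statistics. The correspondence has been carried over to $K$-sample tests \cite{Panda2019}, to score tests in regression \cite{Hua2015,EG2022}, and to approximations of the null distribution \cite{Edelmann2026}. These results start from an algebraic relation and conclude that two procedures agree. They leave open whether some other kernel can reproduce a distance test, or improve on it uniformly. Simulations show that a change of kernel can help against particular alternatives \cite{Sejdinovic2013}.

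In this paper, we strengthen the theorem of Shen and Vogelstein to a necessary and sufficient condition, stated in Theorem~\ref{thm3}. On connected spaces, equality of the p-values at one sample size $n\geq5$ forces each kernel to have the form $f(x)+f(x')-c\,d(x,x')$. The same conclusion follows from a much weaker assumption, an inequality between the two power functions at one sample size and one level. Hence a distance test and a kernel test are either the same test, or each is strictly more powerful than the other somewhere. The statistical half of the proof allows an arbitrary competing test and yields admissibility (Theorems~\ref{thm1} and~\ref{thm2}). Theorem~\ref{thm4} shows that the gap in power persists in large samples, on spaces that need not be connected. We know of no earlier converse at a fixed sample size, and of no earlier finite-sample admissibility theorem for these tests with continuous data.

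Several ideas in the proofs are classical. Applying the Neyman-Pearson argument to the permutations of a sample goes back to Lehmann and Stein \cite{LS1949}. Comparing tests through the curvature of their power at the null appears in \cite{Isaacson1951}. An average of this curvature underlies the local optimality of the global test in regression \cite{Goeman2006}, which Edelmann and Goeman \cite{EG2022} connected to distance covariance. Admissibility of tests with convex acceptance regions was studied in finite-dimensional exponential families in \cite{Birnbaum1955,Stein1956}, and with nuisance parameters, as in contingency tables, in \cite{MT1967}. Asymptotic limits on the power of omnibus tests are given in \cite{Janssen2000}. The geometric half of our proof recovers a metric from order comparisons, a theme familiar from ordinal embedding \cite{KL2014}, and it reduces to Pexider's functional equation \cite{Aczel1966}. Section~\ref{sec:examples} gives examples, and the proofs are collected in the appendix.

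\section{Background}
\label{sec:review}

\subsection*{Distance Covariance and Hilbert-Schmidt Independence Criterion}

The sample spaces $\cX$ and $\cY$ are separable metrizable spaces with at least two points each, and all kernels, statistics and tests are Borel measurable. A sample is $(\X,\Y)=\{(x_i,y_i),\,i=1,\ldots,n\}$ with $n\geq4$. Let $\ones$ be the vector of ones and $\bH=\mathbf{I}-\frac1n\ones\ones^T$. For a symmetric $n\times n$ matrix $\bA$, put $\bA_{i\cdot}=\sum_{j\neq i}\bA_{ij}$ and $\bA_{\cdot\cdot}=\sum_i\bA_{i\cdot}$. Let $\bC(\bA)$ have zero diagonal and off-diagonal entries
\[
\bC(\bA)_{ij}=\bA_{ij}-\frac{\bA_{i\cdot}+\bA_{j\cdot}}{n-2}+\frac{\bA_{\cdot\cdot}}{(n-1)(n-2)}.
\]
The rows of $\bC(\bA)$ sum to zero. The biased and unbiased covariances \cite{SRB2007,Song2007,SR2014} of two matrices are
\[
\langle\bA,\bB\rangle_b=\frac{\tr(\bH\bA\bH\bB)}{n^2},\qquad
\langle\bA,\bB\rangle_u=\frac{\tr(\bC(\bA)\bC(\bB))}{n(n-3)}=\frac{\tr(\bC(\bA)\bB)}{n(n-3)}.
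\]
Expanding the traces gives
\begin{align}
n^2\langle\bA,\bB\rangle_b&=\sum_{i,j}\bA_{ij}\bB_{ij}-\frac2n\sum_i(\bA\ones)_i(\bB\ones)_i+\frac{(\ones^T\bA\ones)(\ones^T\bB\ones)}{n^2},\label{eq:b}\\
n(n-3)\langle\bA,\bB\rangle_u&=\sum_{i\neq j}\bA_{ij}\bB_{ij}-\frac{2}{n-2}\sum_i\bA_{i\cdot}\bB_{i\cdot}+\frac{\bA_{\cdot\cdot}\bB_{\cdot\cdot}}{(n-1)(n-2)}.\label{eq:u}
\end{align}
Taking $\bA_{ij}=d_X(x_i,x_j)$ and $\bB_{ij}=d_Y(y_i,y_j)$ for two metrics gives the sample \emph{distance covariance}. Using two kernels $k_X,k_Y$ gives the sample \emph{Hilbert-Schmidt covariance}. The corresponding correlations have denominators that are unchanged by permutation, so they define the same tests.

\subsection*{Metrics, Kernels and Shifts}

\begin{definition}
A metric is a continuous symmetric function $d\geq0$ that vanishes exactly on the diagonal; the triangle inequality is not required. It is of negative type if $\sum_{i,j}a_ia_jd(x_i,x_j)\leq0$ for all finite families of points and real weights with $\sum_ia_i=0$. A kernel is a symmetric real function $k$. It is positive definite if $\sum_{i,j}a_ia_jk(x_i,x_j)\geq0$ for all finite families of points and real weights.
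\end{definition}

Following \cite{Sejdinovic2013}, in the normalization of \cite{SV2021}, fix a point $z$ and put
\begin{align*}
\tilde k_d(x,x')&=d(x,z)+d(x',z)-d(x,x'),\\
\tilde d_k(x,x')&=\tfrac12k(x,x)+\tfrac12k(x',x')-k(x,x').
\end{align*}
The kernel $\tilde k_d$ is positive definite if and only if $d$ is of negative type \cite[Lemma 12]{Sejdinovic2013}. If $k$ is positive definite, then $\tilde d_k$ is half the squared distance between feature vectors. It is therefore nonnegative, and it vanishes identically only when $k$ is constant.

\begin{definition}
\label{def:match}
A kernel $k$ matches a metric $d$ if, for some constant $c>0$ and some function $f$,
\[
k(x,x')=f(x)+f(x')-c\,d(x,x')\quad\text{for all }x,x'.
\]
Equivalently, $\tilde d_k=c\,d$.
\end{definition}

Apart from the scale $c$, this is the relation in \cite[Proposition 18]{Sejdinovic2013}. A matrix with entries $\mathbf{F}_{ij}=f_i+f_j$ satisfies $\bH\mathbf{F}\bH=0$ and $\bC(\mathbf{F})=0$. So if $\mathbf{F}$ and $\mathbf{F}'$ are two such matrices, both covariances satisfy
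\begin{equation}
\label{eq:shift}
\langle\mathbf{F}-c\bA,\ \mathbf{F}'-c'\bB\rangle=cc'\langle\bA,\bB\rangle.
\end{equation}
This identity is the known direction of the equivalence. The shifts may depend on the data, and the choice $f_i=\frac12\max_{s,t}d(x_s,x_t)$ gives \cite[Theorem 3]{SV2021}. The $O(n^{-2})$ remainder in that theorem arises because the diagonal is kept in the row sums that define $\bC$. For constant diagonals $\kappa$ and $\kappa'$, this adds $\kappa\kappa'/((n-1)(n-3))$ to the statistic and leaves the test unchanged. We omit the diagonal, as in \cite{Song2007}.

By a \emph{covariance statistic} we mean a biased or unbiased Hilbert-Schmidt covariance with fixed positive definite kernels. By~\eqref{eq:shift}, distance covariance with metrics of negative type is a covariance statistic, with kernels $\tilde k_{d_X}$ and $\tilde k_{d_Y}$.

\subsection*{Permutation Tests and Power}

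A statistic $T$ is \emph{symmetric} if it is unchanged by reordering the pairs. For $\pi$ in the permutation group $\Sym$, write $T(\pi)$ for its value on the sample $\{(x_i,y_{\pi(i)})\}$. We use the same notation for any function of the sample. The permutation p-value is
\[
\pval_T=\#\{\pi:T(\pi)\geq T(\id)\}/n!.
\]
To compare powers at equal size, we break ties at random. Draw independently $r\geq1$ uniform permutations $\pi_1,\ldots,\pi_r$ and a uniform variable $U$ on $(0,1)$, and set
\begin{align*}
V_r&=\frac{\#\{j:T(\pi_j)>T(\id)\}+U\,(1+\#\{j:T(\pi_j)=T(\id)\})}{r+1},\\
V_\infty&=\frac{\#\{\pi:T(\pi)>T(\id)\}+U\,\#\{\pi:T(\pi)=T(\id)\}}{n!}.
\end{align*}
The test of level $\alpha\in(0,1)$ rejects when $V_r\leq\alpha$. Finite $r$ gives the Monte Carlo test considered in \cite{SV2021}, and $r=\infty$ gives the full permutation test. Let $\phi_T$ be the probability of rejection given the sample, and let $\beta_T(P)=E_P[\phi_T]$ be the power. The power equals $\alpha$ at every product distribution. An \emph{alternative} is a distribution that is not a product.

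\section{Main Results}
\label{sec:main}

We first show that an inequality between power functions constrains a test on almost every sample. We then use this to characterize the equivalence of distance and kernel tests, and finally turn to large samples.

\subsection{Power Determines the Test}

\begin{definition}
A reference distribution for a covariance statistic is a product $P_0=\mu\otimes\nu$ such that neither marginal is a point mass, $\int k_X(x,x)\,\mathrm{d}\mu<\infty$ and $\int k_Y(y,y)\,\mathrm{d}\nu<\infty$. For $\epsilon\in(0,1)$, the set $\Nb$ consists of all distributions that have a density with respect to $P_0$ lying between $1-\epsilon$ and $1+\epsilon$.
\end{definition}

For distance covariance the integrability conditions are the usual finite first moments. In the next theorem, $t_\alpha$ is the critical value of the full permutation test, that is, the $\lceil\alpha\,n!\rceil$-th largest of the numbers $T(\pi)$.

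\begin{restatable}{theorem}{thmone}
\label{thm1}
Let $T$ be a covariance statistic with reference distribution $P_0$. Fix $n\geq4$ and $\alpha,\epsilon\in(0,1)$.

1. Let $r<\infty$, and let $S$ be any symmetric statistic with $\beta_S(P)\geq\beta_T(P)$ for every alternative $P\in\Nb$. Then for $P_0$-almost every sample and all $\pi,\sigma\in\Sym$,
\[
T(\pi)>T(\sigma)\ \Longrightarrow\ S(\pi)>S(\sigma).
\]

2. Let $r=\infty$, and let $\varphi$ be any test of independence of level $\alpha$ with $E_P[\varphi]\geq\beta_T(P)$ for every alternative $P\in\Nb$. Then $\varphi=\phi_T$ for $P_0$-almost every sample with $T\neq t_\alpha$.
\end{restatable}

The competitor is not assumed to have any particular form. It may choose its bandwidth from the data, combine many kernels, or use local correlations as in \cite{SPV2020}. Unless it agrees with the test based on $T$ apart from the handling of ties, it has lower power against some alternative arbitrarily close to $P_0$. In the most common settings ties have probability zero, and we obtain admissibility.

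\begin{restatable}{theorem}{thmtwo}
\label{thm2}
Let $\cX=\mathbb{R}^p$, $\cY=\mathbb{R}^q$, $n\geq5$, $\alpha\in(0,1)$ and $r=\infty$. Let $T$ be the Hilbert-Schmidt covariance with Gaussian kernels of fixed bandwidths, or the Euclidean distance covariance with $p,q\geq2$, either biased or unbiased. If a test of level $\alpha$ is at least as powerful as $\phi_T$ against every alternative with a Lebesgue density, then it has the same power as $\phi_T$ against all of them.
\end{restatable}

Euclidean distance on the real line can produce ties with positive probability. Theorem~\ref{thm1} still applies there, but it does not determine the competitor on the event $T=t_\alpha$.

\subsection{The Converse Equivalence for Hypothesis Testing}

The next theorem is our main result. Two-point spaces are allowed, so it includes two-sample testing with a random group label.

\begin{restatable}{theorem}{thmthree}
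\label{thm3}
Suppose each of $\cX$ and $\cY$ is connected or has exactly two points. Let $T$ be the distance covariance with metrics $d_X,d_Y$ of negative type, and let $S$ be the Hilbert-Schmidt covariance with non-constant positive definite kernels $k_X,k_Y$, both biased or both unbiased. Fix any $n\geq5$, $\alpha\in(0,1)$ and $r<\infty$; or let $r=\infty$ and $8/n<\alpha\leq1/4$. The following are equivalent:

1. $k_X$ matches $d_X$ and $k_Y$ matches $d_Y$.

2. For some constant $c>0$, $S=cT$ on every sample of size $n$.

3. $\pval_S=\pval_T$ on every sample of size $n$.

4. $\beta_S(P)\geq\beta_T(P)$ for every alternative $P$.

5. $\beta_T(P)\geq\beta_S(P)$ for every alternative $P$.

\noindent When these conditions fail, each test is strictly more powerful than the other against some alternative supported on at most ten points. If the kernels are continuous, the same holds with alternatives in $\Nb$, for every $\epsilon\in(0,1)$ and every common reference distribution $P_0$ of full support.
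\end{restatable}

The implications $1\Rightarrow2\Rightarrow3$ are the equivalence of \cite{SV2021}, in the form~\eqref{eq:shift}. The new content is that each of 3, 4 and 5 implies 1. No continuity of the kernels is needed for this. In particular, an inequality between the powers at a single admissible choice of $(n,\alpha,r)$ in the theorem makes the tests identical at every sample size, every level and every number of permutations.

If a kernel has a constant diagonal, as translation invariant kernels do, then the function $f$ in Definition~\ref{def:match} is constant. Thus the form used by Shen and Vogelstein, a constant minus a multiple of the metric, is the only one that can preserve the test among such kernels.

The proof needs only samples in which one variable takes two values. On such samples the statistic compares sums of differences $d(a,z)-d(b,z)$, where $a$ and $b$ are two observations of the other variable and $z$ runs over the rest. With three further observations, the signs of these sums determine $d$ up to scale. This is where $n\geq5$ enters.

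\subsection{The Power Gap in Large Samples}

Two consistent tests both have power tending to one against a fixed alternative, so one might expect the difference in Theorem~\ref{thm3} to become negligible. It does not when the alternative may depend on $n$. The next result needs no connectedness and holds for all $\alpha$ and $r$.

\begin{restatable}{theorem}{thmfour}
\label{thm4}
Let $T$ and $S$ be as in Theorem~\ref{thm3}, on arbitrary sample spaces $\cX$ and $\cY$, and suppose at least one kernel does not match its metric. Fix $\alpha\in(0,1)$ and $1\leq r\leq\infty$. Then there are alternatives $P_n$ and $P_n'$, all supported on the same six points, such that the powers at sample size $n$ satisfy
\[
\lim_{n\to\infty}\{\beta_T(P_n)-\beta_S(P_n)\}>0,\qquad
\lim_{n\to\infty}\{\beta_S(P_n')-\beta_T(P_n')\}>0.
\]
\end{restatable}

\section{Examples}
\label{sec:examples}

The calculations in this section use the formulas for two-valued $\Y$ in Lemma~\ref{lem:binary} of the appendix.

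\subsection{Euclidean Distance and the Gaussian Kernel}

A bounded kernel cannot match the Euclidean distance on $\mathbb{R}^p$. So under the conditions of Theorem~\ref{thm3}, neither the Gaussian kernel test nor the Euclidean distance test dominates the other, even among densities within a factor $1\pm\epsilon$ of the standard normal density. The same holds for two different Gaussian bandwidths, and for the metrics $\|x-x'\|^\gamma$ with two different exponents $\gamma\in(0,2]$.

Theorem~\ref{thm1} also covers a competitor whose bandwidth depends on the data. Let $\X=(0,1,2,4,20)$, and let $\Y$ equal $1$ at position $i$ and $0$ elsewhere. Let $T$ be the biased Euclidean distance covariance. Let $S$ be the biased Hilbert-Schmidt covariance with a fixed Gaussian kernel for $\Y$ and the kernel $k(x,x')=\exp(-(x-x')^2/(2h^2))$ for $\X$, where $h$ is the median pairwise distance, here $3.5$. Each statistic orders the five positions by the row sums in Table~\ref{table1}.

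\begin{table}[htbp]
\centering
\caption{Row sums and exact permutation p-values when $\Y$ is the indicator of position $i$.}
\label{table1}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$x_i$ & $0$ & $1$ & $2$ & $4$ & $20$\\ \hline
$\sum_j|x_i-x_j|$ & $27$ & $24$ & $23$ & $25$ & $73$\\ \hline
$\pval_T$ & $0.4$ & $0.8$ & $1$ & $0.6$ & $0.2$\\ \hline
$\sum_j(1-k(x_i,x_j))$ & $1.67$ & $1.39$ & $1.34$ & $1.94$ & $4.00$\\ \hline
$\pval_S$ & $0.6$ & $0.8$ & $1$ & $0.4$ & $0.2$\\ \hline
\end{tabular}
\end{table}

The observations $0$ and $4$ are ordered oppositely, and by continuity this persists on an open set of samples. Hence at $n=5$, for every $\alpha$ and every finite $r$, this kernel test is strictly less powerful than distance covariance against some density arbitrarily close to the standard bivariate normal.

\subsection{Four Observations Are Not Enough}

Let $n=4$, $\cX=\mathbb{R}$, $\cY=\{0,1\}$ and $d_X(x,x')=|x-x'|^\gamma$ with $1<\gamma\leq2$. We show that neither the biased nor the unbiased p-value depends on $\gamma$. This is clear if $\Y$ is constant.

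If one label occurs exactly once, the unbiased statistic is zero. The biased statistic compares positions $1$ and $2$, say, through the sign of $u(x_3)+u(x_4)$, where $u(z)=|z-x_1|^\gamma-|z-x_2|^\gamma$. For $x_1<x_2$, the function $u$ is strictly increasing and odd about $(x_1+x_2)/2$. So the sign is always that of $(x_2-x_1)(x_3+x_4-x_1-x_2)$.

If each label occurs twice, both statistics are decreasing affine functions of the sum of the two within-group distances. Let $g_1,g_2,g_3$ be the gaps between the ordered observations. The three possible sums are
\[
g_1^\gamma+g_3^\gamma\ \leq\ (g_1+g_2)^\gamma+(g_2+g_3)^\gamma\ \leq\ (g_1+g_2+g_3)^\gamma+g_2^\gamma .
\]
The first inequality is an equality exactly when $g_2=0$, and the second exactly when $g_1g_3=0$.

Thus the metric with $\gamma=2$ and the kernel $\tilde k_d$ with $\gamma=3/2$ give the same tests without matching. The bound $n\geq5$ in Theorem~\ref{thm3} is sharp for both statistics.

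\subsection{Connectedness Cannot Be Dropped}

Let $\cX$ be the three vertices of a triangle with sides $1,\sqrt2,\sqrt3$, and let $\cY=\{0,1\}$ with distance one. For fixed $n$, the differences $T(\pi)-T(\sigma)$ over all samples are finitely many linear forms in the side lengths, with rational coefficients. The side lengths are rationally independent, so each form is either identically zero or nonzero at this triangle. A small change in one side therefore preserves every sign, and hence every p-value. The kernel induced by the perturbed triangle gives the same test but does not match the original metric. By Theorem~\ref{thm4}, any one such kernel can do so for only finitely many $n$.

\clearpage
\appendix
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proofs}
\label{sec:proofs}

Theorem~\ref{thm1} follows from two opposite inequalities. The first holds on every sample, and the second follows from the assumption on power.

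\begin{lemma}
\label{lem:rank}
There is a function $\psi:[0,1]\to[0,1]$, depending only on $\alpha$ and $r$, such that $\phi_T=E[\psi(V_\infty)\mid\X,\Y]$ for every statistic $T$. It is the indicator of $[0,\alpha]$ if $r=\infty$, and a strictly decreasing polynomial if $r<\infty$. On every sample, $\sum_\pi\phi_T(\pi)=\alpha\,n!$. If $r<\infty$, then for any statistic $S$,
\[
\sum_\pi\{\phi_S(\pi)-\phi_T(\pi)\}\,T(\pi)\leq0,
\]
and equality requires that $T(\pi)>T(\sigma)$ imply $S(\pi)>S(\sigma)$.
\end{lemma}

\begin{proof}
The representation is the definition when $r=\infty$. For $r<\infty$, take independent uniform variables $U_0,\ldots,U_r,U'$ on $(0,1)$. Let $N$ count the $j$ for which either $T(\pi_j)>T(\id)$, or $T(\pi_j)=T(\id)$ and $U_j<U_0$. If $e$ of the drawn permutations tie with the identity, the number of them counted in $N$ is uniform on $\{0,\ldots,e\}$. So $N+U'$ has the same conditional law as $(r+1)V_r$. Given the sample and $U_0$, the variable $N$ is binomial with parameters $r$ and $V_\infty$, the latter computed with $U=U_0$. The representation therefore holds with
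\[
\psi(t)=\sum_{j=0}^rg(j)\binom rjt^j(1-t)^{r-j},\qquad g(j)=\Pr\{j+U'\leq\alpha(r+1)\}.
\]
Since $g$ is nonincreasing and $g(0)>g(r)$, the polynomial $\psi$ is strictly decreasing on $[0,1]$. Its integral is $\sum_jg(j)/(r+1)=\alpha$.

For any $r$, let $\psi_m$ be the mean of $\psi$ over $[(m-1)/n!,\,m/n!]$. Call a bijection $\omega:\Sym\to\{1,\ldots,n!\}$ a ranking for $T$ if $T(\pi)>T(\sigma)$ implies $\omega(\pi)<\omega(\sigma)$. By the representation, $\phi_T(\pi)$ is the average of $\psi_{\omega(\pi)}$ over all rankings for $T$. This gives $\sum_\pi\phi_T(\pi)=\alpha\,n!$.

For $r<\infty$ the numbers $\psi_m$ are strictly decreasing. By the rearrangement inequality, the bijections that maximize $\sum_\pi\psi_{\omega(\pi)}T(\pi)$ are exactly the rankings for $T$. Averaging over the rankings for $S$ proves the inequality. Equality forces every ranking for $S$ to be a ranking for $T$. If $T(\pi)>T(\sigma)$ and $S(\pi)\leq S(\sigma)$, some ranking for $S$ puts $\sigma$ before $\pi$, so equality fails.
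\end{proof}

\begin{lemma}
\label{lem:local}
Let $T$ be a covariance statistic with reference distribution $P_0$. Let $\Delta$ be a bounded symmetric statistic such that $E_P[\Delta]\geq0$ for all $P\in\Nb$, with equality whenever $P$ is a product. Then $\sum_\pi\Delta(\pi)=0$ almost surely under $P_0$, and
\[
E_{P_0}\Big[\sum_\pi\Delta(\pi)T(\pi)\Big]\geq0.
\]
\end{lemma}

\begin{proof}
Write $Z_i=(X_i,Y_i)$, and let $E$ denote expectation under $P_0$. For a bounded function $f$ on $\cX\times\cY$, put
\[
\Phi(f)=E\Big[\Delta\prod_{i=1}^nf(Z_i)\Big].
\]
If $\sup|f-1|<\epsilon/3$, then $f/\!\int f\,\mathrm{d}P_0$ is the density of a member of $\Nb$. So $\Phi\geq0$ on this open ball, and $\Phi$ vanishes at every function $f(x,y)=g(x)g'(y)$ in it. Each such function is a local minimum of $\Phi$.

\emph{First derivative.} At these minima the derivative vanishes in every bounded direction $h$. By the symmetry of $\Delta$, this says
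\begin{equation}
\label{eq:first}
E\Big[\Delta\,h(Z_1)\prod_{i=2}^ng(X_i)g'(Y_i)\Big]=0
\end{equation}
for all $g,g'$ uniformly close to $1$. For arbitrary bounded $g,g'$, substitute $1+t(g-1)$ and $1+t(g'-1)$. The left side becomes a polynomial in $t$ that vanishes near $0$, so \eqref{eq:first} holds for all bounded $g,g'$.

Let $\bar\Delta=\sum_{\pi(1)=1}\Delta(\pi)$. This function is symmetric in $y_2,\ldots,y_n$. Since $\Delta$ is symmetric, it is also symmetric in $x_2,\ldots,x_n$. The multilinear form
\[
E\Big[\bar\Delta\,h(Z_1)\prod_{i=2}^ng_i(X_i)g_i'(Y_i)\Big]
\]
is thus symmetric in the $g_i$ and, separately, in the $g_i'$. When all $g_i=g$ and all $g_i'=g'$, it equals $(n-1)!$ times the left side of \eqref{eq:first}. Polarizing in each group shows that it vanishes identically. Taking indicator functions gives $\bar\Delta=0$ almost surely. The law of the sample is invariant under separate reorderings of $\X$ and $\Y$, so almost surely
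\begin{equation}
\label{eq:margins}
\sum_{\pi:\,\pi(i)=j}\Delta(\pi)=0\quad\text{for all }i,j.
\end{equation}
Summing over $j$ gives the first assertion.

\emph{Second derivative.} At the minimum $f=1$ the second derivative is nonnegative, so $E[\Delta\,h(Z_1)h(Z_2)]\geq0$ for all bounded $h$. Hence the bounded symmetric function
\[
L(z,z')=E[\Delta\mid Z_1=z,\ Z_2=z']
\]
defines a positive Hilbert-Schmidt operator on $L^2(P_0)$.

The product kernel $K((x,y),(x',y'))=k_X(x,x')k_Y(y,y')$ defines another. Indeed, it is positive definite with integrable diagonal, and it is square integrable because $K(z,z')^2\leq K(z,z)K(z',z')$. For bounded $h$ and $m$ independent draws from $P_0$, we have $\sum_{i,j\leq m}h(Z_i)h(Z_j)K(Z_i,Z_j)\geq0$. Take expectations, divide by $m^2$ and let $m\to\infty$ to obtain $E[h(Z_1)h(Z_2)K(Z_1,Z_2)]\geq0$.

The product of two positive Hilbert-Schmidt operators has nonnegative trace. So the statistic $W=\sum_{i\neq j}K(Z_i,Z_j)$ satisfies
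\[
E[\Delta W]=n(n-1)\iint LK\,\mathrm{d}P_0\,\mathrm{d}P_0\geq0.
\]

\emph{Conclusion.} By \eqref{eq:b} and \eqref{eq:u},
\[
T(\pi)=c_nW(\pi)+\sum_i\mathbf{M}_{i,\pi(i)},
\]
where $c_n$ is $1/n^2$ or $1/(n(n-3))$, and the matrix $\mathbf{M}$ depends on the sample but not on $\pi$. It collects the diagonal terms, the products of row sums and the constant. By \eqref{eq:margins}, $\sum_\pi\Delta(\pi)T(\pi)=c_n\sum_\pi\Delta(\pi)W(\pi)$ almost surely. The right side is integrable, with expectation $c_n\,n!\,E[\Delta W]\geq0$.
\end{proof}

\thmone*
\begin{proof}
For part 1, the statistic $\Delta=\phi_S-\phi_T$ satisfies the assumptions of Lemma~\ref{lem:local}, since both tests have power $\alpha$ at product distributions. So $\sum_\pi\Delta(\pi)T(\pi)$ has nonnegative expectation. By Lemma~\ref{lem:rank} it is never positive. It is therefore zero almost surely, and the equality case of that lemma gives the claim.

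For part 2, let $\bar\varphi$ be the average of $\varphi$ over all reorderings of the pairs. It has the same power as $\varphi$. Put $\Delta=\bar\varphi-\phi_T$. We first check that $E_P[\Delta]=0$ at each product $P\in\Nb$. The level condition gives $E_P[\Delta]\leq0$. Choose sets $A,B$ with $0<\mu(A),\nu(B)<1$, and let $P_1\in\Nb$ have density
\[
1+\epsilon\{1_A(x)-\mu(A)\}\{1_B(y)-\nu(B)\}.
\]
Under $(1-t)P+tP_1$, the covariance of $1_A(X)$ and $1_B(Y)$ is a polynomial in $t$ that is nonzero at $t=1$. These mixtures are thus alternatives in $\Nb$ for all small $t>0$, and letting $t\to0$ gives $E_P[\Delta]\geq0$.

Both assertions of Lemma~\ref{lem:local} now apply, and together they give
\[
E_{P_0}\Big[\sum_\pi\Delta(\pi)\{T(\pi)-t_\alpha\}\Big]\geq0.
\]
We have $\phi_T(\pi)=1$ if $T(\pi)>t_\alpha$, and $\phi_T(\pi)=0$ if $T(\pi)<t_\alpha$. So every term of the sum is nonpositive, and every term vanishes almost surely. Thus $\bar\varphi=\phi_T\in\{0,1\}$ almost surely on $\{T\neq t_\alpha\}$. An average of numbers in $[0,1]$ equals $0$ or $1$ only if all of them do, so $\varphi=\phi_T$ there as well.
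\end{proof}

The remaining proofs use samples in which $\Y$ takes two values.

\begin{lemma}
\label{lem:binary}
Let $T$ be a covariance statistic, and let $y,y'$ satisfy $\delta=\tilde d_{k_Y}(y,y')>0$. Suppose $y_i=y'$ for $i\in I$ and $y_i=y$ otherwise, and let $\ones_I$ be the indicator vector of $I$. Put $\bD_{ij}=\tilde d_{k_X}(x_i,x_j)$ and $R_i=\sum_j\bD_{ij}$. In the biased and unbiased cases respectively,
\begin{equation}
\label{eq:binary}
n^2T=-2\delta\,(\bH\ones_I)^T\bD(\bH\ones_I),\qquad
n(n-3)T=-2\delta\sum_{i,j\in I}\bC(\bD)_{ij}.
\end{equation}
For fixed $\X$, the biased statistic at $I=\{i\}$ is a strictly increasing affine function of $R_i$. The unbiased statistic at $I=\{i,j\}$ is a strictly increasing affine function of
\[
\tau_{ij}=R_i+R_j-(n-2)\bD_{ij}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $T$ can be computed from the matrices of $\tilde d_{k_X}$ and $\tilde d_{k_Y}$. The second of these is $\delta(\ones_I\ones^T+\ones\ones_I^T)-2\delta\ones_I\ones_I^T$. Centering removes the first summand, which gives \eqref{eq:binary}. Up to terms that do not depend on the indices, $(\bH\bD\bH)_{ii}$ equals $-2R_i/n$ and $\bC(\bD)_{ij}$ equals $-\tau_{ij}/(n-2)$.
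\end{proof}

For distance covariance, the functions $\tilde d_{k_X}$ and $\tilde d_{k_Y}$ in this lemma are $d_X$ and $d_Y$ themselves.

\thmtwo*
\begin{proof}
We first show that the $n!$ values $T(\pi)$ are distinct for Lebesgue-almost every sample. After relabelling $\Y$, it is enough to consider $T(\id)-T(\pi)$ with $\pi\neq\id$. This function is continuous. For Gaussian kernels it is real analytic everywhere. For Euclidean distances it is real analytic on the set where the $x_i$ are distinct and the $y_i$ are distinct. That set is open and dense, has full measure, and is connected when $p,q\geq2$. So it suffices to find one sample, possibly with repeated points, at which the function is nonzero.

Choose $I$ with $\pi(I)\neq I$, of size one in the biased case and size two in the unbiased case. Let $\Y$ be as in Lemma~\ref{lem:binary}, and let $x_i=a$ for $i\in I$ and $x_i=b\neq a$ otherwise. We compute in units of $\tilde d_{k_X}(a,b)>0$. In the biased case, $R_i$ is $n-1$ on $I$ and $1$ elsewhere. In the unbiased case, $\tau_{ij}$ is $2(n-2)$, $2$ or $4$ according as $\{i,j\}$ has two, one or no elements in $I$. Since $n\geq5$, the set $I$ is the unique maximizer in both cases, and $T(\id)>T(\pi)$.

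Now let $\varphi$ be the competing test, and apply Theorem~\ref{thm1} with $P_0$ standard normal. In the notation of its proof, almost surely $\Delta(\pi)=0$ for every $\pi$ except the single one with $T(\pi)=t_\alpha$. Since $\sum_\pi\Delta(\pi)=0$, that term vanishes too. Hence $\bar\varphi=\phi_T$ Lebesgue-almost everywhere, and the powers agree.
\end{proof}

The next two lemmas form the geometric half of the proof of Theorem~\ref{thm3}.

\begin{lemma}
\label{lem:line}
Let $\Gamma_1,\Gamma_2,\Gamma_3\subset\mathbb{R}^2$ be sets whose projections on the first coordinate contain $[-1,1]$. Suppose $uv\geq0$ for every $(u,v)\in\Gamma_1+\Gamma_2+\Gamma_3$. Then there are constants $c,e$ such that $v=cu+e$ for every $(u,v)\in\Gamma_1$ with $|u|<2$.
\end{lemma}

\begin{proof}
For $t\in(-1,1)$ define
\[
\underline F_i(t)=\inf\{v:(u,v)\in\Gamma_i,\ u\geq t\},\qquad
\overline F_i(t)=\sup\{v:(u,v)\in\Gamma_i,\ u\leq t\}.
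\]
These functions are nondecreasing, and $\underline F_i(t)\leq v\leq\overline F_i(t)$ whenever $(t,v)\in\Gamma_i$. They are also finite. To see this, fix a point with first coordinate $1$ in each of the other two sets. Adding both to a point of $\Gamma_i$ with $u>-1$ gives a positive first coordinate, so the hypothesis bounds $v$ from below. Points with first coordinate $-1$ give the upper bound.

The hypothesis implies $\sum_i\underline F_i(t_i)\geq0$ when $\sum_it_i>0$, and $\sum_i\overline F_i(t_i)\leq0$ when $\sum_it_i<0$. Let $\Omega$ be the set of points at which all six functions are differentiable. By monotonicity, it has full measure in $(-1,1)$. Suppose $\sum_it_i=0$ and some $t_j\in\Omega$. Perturbing $t_j$ upward and downward gives $\sum_i\underline F_i(t_i)\geq0\geq\sum_i\overline F_i(t_i)$. As $\underline F_i\leq\overline F_i$, we obtain
\begin{equation}
\label{eq:pexider}
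\underline F_i(t_i)=\overline F_i(t_i)\ \text{ for each }i,\qquad\sum_i\underline F_i(t_i)=0.
\end{equation}

Any $t_1\in(-1,1)$ can be completed to a triple with sum zero and $t_2,t_3\in\Omega$, because the $t_2$ with $|t_2|<1$ and $|t_1+t_2|<1$ form an interval of positive length. Hence $\underline F_1=\overline F_1$ everywhere. The same holds for the other indices, and we write $F_i$ for the common value. For $t$ near $t_1$, \eqref{eq:pexider} gives $F_1(t)=-F_2(t_2)-F_3(-t-t_2)$, so $F_1$ is differentiable at $t_1$. By symmetry, $\Omega=(-1,1)$.

Thus $\sum_iF_i(t_i)=0$ for every triple with sum zero, and differentiating gives $F_1'(t_1)=F_2'(t_2)=F_3'(t_3)$. Setting one of the $t_i$ to zero shows that all three derivatives equal one constant $c$. So $F_i(t)=ct+e_i$ with $e_1+e_2+e_3=0$, and over $(-1,1)$ the set $\Gamma_i$ is the graph of $F_i$.

Finally, let $(u,v)\in\Gamma_1$ with $|u|<2$. For small $\eta$, add the points of $\Gamma_2$ and $\Gamma_3$ with first coordinate $-u/2+\eta$. The hypothesis gives $\eta\,(v-cu-e_1+2c\eta)\geq0$. Letting $\eta\to0$ from both sides yields $v=cu+e_1$.
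\end{proof}

\begin{lemma}
\label{lem:rigid}
Let $d$ be a metric on a connected space $\cX$. Let $\rho$ be a symmetric function that vanishes on the diagonal and is not a constant multiple of $d$. Let $w_1=1$ and $|w_2|,|w_3|\geq1$. Then there are points $a\neq b$ and $z_1,z_2,z_3$ such that
\[
\sum_{i=1}^3w_i\{d(a,z_i)-d(b,z_i)\}>0>\sum_{i=1}^3w_i\{\rho(a,z_i)-\rho(b,z_i)\}.
\]
\end{lemma}

\begin{proof}
Suppose not. Exchanging $a$ and $b$ changes both signs, so the product of the two sums is always nonnegative. Write $d_{ab}=d(a,b)$, and $c_{ab}=\rho(a,b)/d_{ab}$ for $a\neq b$. Fix $a\neq b$ and let
\[
\Gamma=\Big\{\Big(\frac{d_{az}-d_{bz}}{d_{ab}},\ \frac{\rho(a,z)-\rho(b,z)}{d_{ab}}\Big):z\in\cX\Big\}.
\]
The choices $z=a$ and $z=b$ give the points $(-1,-c_{ab})$ and $(1,c_{ab})$. By connectedness, the first coordinate takes every value in $[-1,1]$. Apply Lemma~\ref{lem:line} to $\Gamma_i=w_i\Gamma$. The resulting line passes through these two points, so
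\begin{equation}
\label{eq:linear}
\rho(a,z)-\rho(b,z)=c_{ab}(d_{az}-d_{bz})\qquad\text{whenever }|d_{az}-d_{bz}|<2d_{ab}.
\end{equation}

The inequalities
\[
|d_{az}-d_{bz}|<2d_{ab},\qquad|d_{ab}-d_{bz}|<2d_{az},\qquad d_{bz}<d_{ab}+d_{az}
\]
hold at $z=b$, and hence on a neighborhood of $b$. The second one excludes $z=a$. For $z\neq b$ in this neighborhood, use \eqref{eq:linear} for the pair $(a,b)$ at $z$ and for the pair $(a,z)$ at $b$:
\begin{align*}
c_{az}d_{az}-c_{bz}d_{bz}&=c_{ab}(d_{az}-d_{bz}),\\
c_{ab}d_{ab}-c_{bz}d_{bz}&=c_{az}(d_{ab}-d_{bz}).
\end{align*}
Subtraction gives $(c_{az}-c_{ab})(d_{ab}+d_{az}-d_{bz})=0$, so $c_{az}=c_{ab}$. The first equation then gives $c_{bz}=c_{ab}$.

The point $b$ is not isolated, since $\cX$ is connected. So for any $a,a'\neq b$ we can choose one $z\neq b$ that works for both, and $c_{ab}=c_{bz}=c_{a'b}$. Any two pairs with a common point thus have the same ratio. It follows that the ratio is constant, contrary to the assumption on $\rho$.
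\end{proof}

\thmthree*
\begin{proof}
Equation~\eqref{eq:shift} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. We have $T(\pi)>T(\sigma)$ if and only if $\pval_T(\pi)<\pval_T(\sigma)$. So under 3 the two statistics order the permutations of every sample identically. Then $\phi_S=\phi_T$, which gives 4 and 5.

It remains to assume that 1 fails and to produce the alternatives in the last two sentences of the theorem. The roles of the two variables are symmetric, so suppose that $k_X$ does not match $d=d_X$. The function $\rho=\tilde d_{k_X}$ is nonnegative and not identically zero, so it is not a constant multiple of $d$. In particular $\cX$ has more than two points, and is therefore connected. Choose $y,y'$ with $\tilde d_{k_Y}(y,y')>0$. Then also $d_Y(y,y')>0$, and Lemma~\ref{lem:binary} applies to both statistics. Given points $a$ and $b$, write $u(z)=d(a,z)-d(b,z)$, so that $u(a)+u(b)=0$. Each identity below has a counterpart for $S$, with $\rho$ in place of $d$.

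In each of three cases we construct a sample on whose permutations the conclusion of Theorem~\ref{thm1} fails, both as stated and with $S$ and $T$ exchanged.

\emph{Finite $r$, biased statistics.} Take the points of Lemma~\ref{lem:rigid} for the weights $(1,1,n-4)$. Let $\X=(a,b,z_1,z_2,z_3,\ldots,z_3)$, and let $y'$ occur once in $\Y$. Then
\[
R_1-R_2=u(z_1)+u(z_2)+(n-4)u(z_3)>0,
\]
while the counterpart for $\rho$ is negative. So $T$ is strictly larger at $I=\{1\}$ than at $I=\{2\}$, and $S$ is strictly smaller.

\emph{Finite $r$, unbiased statistics.} Use the weights $(1,n-4,3-n)$. Let $\X=(a,b,z_3,z_1,z_2,\ldots,z_2)$, and let $y'$ occur twice in $\Y$. Then
\[
\tau_{13}-\tau_{23}=u(z_1)+(n-4)u(z_2)-(n-3)u(z_3)>0,
\]
while the counterpart for $\rho$ is negative. So $T$ and $S$ order $I=\{1,3\}$ and $I=\{2,3\}$ strictly and oppositely.

\emph{The case $r=\infty$.} Here the disagreement must occur at the critical value. Write $n=2m+s$ with $s\in\{3,4\}$, and use the weights $(1,1,s-2)$. Let $\X$ consist of a block of $m$ copies of $a$, a block of $m$ copies of $b$, and then $z_1$, $z_2$ and $s-2$ copies of $z_3$. The row sums $R_a,R_b$ on the two blocks satisfy
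\[
R_a-R_b=u(z_1)+u(z_2)+(s-2)u(z_3)>0,
\]
while the counterpart for $\rho$ is negative. Let $y'$ occur once in $\Y$ in the biased case and twice in the unbiased case.

Partition $\Sym$ according to the set $I$ of positions that receive $y'$. The class $A$ has $I$ inside the first block, and $B$ has $I$ inside the second. The class $C$ has one element of $I$ in each block, and is empty in the biased case. The class $D$ has $I$ meeting the last $s$ positions. In the unbiased case, $\tau$ equals $2R_a$ on $A$ and $2R_b$ on $B$, and it is at most $R_a+R_b$ on $C$. So in both cases
\begin{equation}
\label{eq:conflict}
\min_AT>\max_{B\cup C}T,\qquad\min_BS>\max_{A\cup C}S.
\end{equation}
The assumption $8/n<\alpha\leq1/4$ forces $n>32$, and hence
\begin{equation}
\label{eq:count}
\frac{|D|}{n!}\leq\frac{2s}{n}<\alpha,\qquad
\frac{|A\cup B|}{n!}\geq\frac{2m(m-1)}{n(n-1)}\geq\frac{(n-4)(n-6)}{2n(n-1)}>\frac14\geq\alpha.
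\end{equation}

Suppose that $\phi_S(\pi)=\phi_T(\pi)$ whenever $T(\pi)\neq t_\alpha$. If $\phi_S>0$ somewhere on $A$, then $\phi_S=1$ on $B$, where $S$ is strictly larger. This forces $T\geq t_\alpha$ on $B$, so $T>t_\alpha$ on $A$. Thus $\phi_S=1$ on $A\cup B$, and \eqref{eq:count} gives $\sum_\pi\phi_S(\pi)>\alpha\,n!$. If instead $\phi_S=0$ on $A$, then $T\leq t_\alpha$ on $A$, so $T<t_\alpha$ on $B\cup C$. Thus $\phi_S=0$ outside $D$, and $\sum_\pi\phi_S(\pi)<\alpha\,n!$. Both possibilities contradict Lemma~\ref{lem:rank}. The same argument works after exchanging $S$ with $T$ and $A$ with $B$.

\emph{The alternatives.} Let $P_0$ be uniform on $\{a,b,z_1,z_2,z_3\}\times\{y,y'\}$, a set of at most ten points. It is a reference distribution for both statistics, and every permutation of the constructed sample has positive probability. By Theorem~\ref{thm1}, some alternative in $\Nb$ has $\beta_S<\beta_T$. By the same theorem with the roles exchanged, another has $\beta_T<\beta_S$. So 4 and 5 both fail.

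If the kernels are continuous, then $S$ and $T$ are continuous functions of the sample. The arguments above used only finitely many strict inequalities, namely the opposite orderings for finite $r$ and \eqref{eq:conflict} for $r=\infty$. These persist on an open set of samples, with the same sets of permutations. That open set has positive probability under every $P_0$ of full support. Since the law of the sample is invariant under permuting $\Y$, the almost sure conclusion of Theorem~\ref{thm1} would hold for all permutations simultaneously. It therefore fails in both directions, which gives the required alternatives in $\Nb$.
\end{proof}

\thmfour*
\begin{proof}
As before, we may assume that $\rho=\tilde d_{k_X}$ is not a multiple of $d=d_X$, and we choose $y,y'$ with $\tilde d_{k_Y}(y,y')>0$. Some two pairs with a common point have different ratios $\rho/d$. Let $\xi_1,\xi_2,\xi_3$ be their three points. On the plane $\mathcal{V}=\{w\in\mathbb{R}^3:\sum_aw_a=0\}$ define
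\[
Q(w)=-\sum_{a,b}d(\xi_a,\xi_b)w_aw_b,\qquad Q'(w)=-\sum_{a,b}\rho(\xi_a,\xi_b)w_aw_b.
\]
Both forms are positive semidefinite. Their values at differences of coordinate vectors show that they are nonzero and not proportional.

\emph{The limiting power.} For $0\neq\theta\in\mathcal{V}$ and large $n$, let $P_{n,\theta}$ put mass $1/6+\theta_a/\sqrt{12n}$ at $(\xi_a,y')$ and mass $1/6-\theta_a/\sqrt{12n}$ at $(\xi_a,y)$. This is an alternative with uniform marginals. In a sample from it, let $N_a$ count the observations with $x_i=\xi_a$, let $M$ count those with $y_i=y'$, and let $O_a$ count those with both. Put
\[
G_n=\sqrt{12/n}\,\big(O_a-N_aM/n\big)_{a=1,2,3}\in\mathcal{V}.
\]
Let $G$ be standard normal on $\mathcal{V}$. Up to an $O_P(1)$ term, $O_a-N_aM/n$ equals
\[
\sum_i\big(1\{x_i=\xi_a\}-\tfrac13\big)\big(1\{y_i=y'\}-\tfrac12\big).
\]
The Lindeberg central limit theorem therefore gives $G_n\to G+\theta$ in law. After a uniform random permutation of $\Y$, the vector $(O_a)$ is multivariate hypergeometric given the sample, with $N_a/n\to1/3$ and $M/n\to1/2$ in probability. By the central limit theorem for sampling without replacement \cite{Hajek1960}, the conditional law of the permuted $G_n$ converges in probability to the law of $G$.

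By \eqref{eq:binary}, the biased distance covariance $T^b$ satisfies $nT^b=d_Y(y,y')\,Q(G_n)/6$. For the unbiased statistic $T^u$, apply \eqref{eq:b} and \eqref{eq:u} to the distance matrices $\bA,\bB$, which have zero diagonal:
\[
(n-3)T^u-nT^b=-\frac{4\sum_i\bA_{i\cdot}\bB_{i\cdot}}{n^2(n-2)}+\frac{(3n-2)\bA_{\cdot\cdot}\bB_{\cdot\cdot}}{n^3(n-1)(n-2)}.
\]
Both $n^{-3}\sum_i\bA_{i\cdot}\bB_{i\cdot}$ and $n^{-4}\bA_{\cdot\cdot}\bB_{\cdot\cdot}$ are fixed polynomials in the six cell frequencies. These frequencies tend to $1/6$ in probability, for the observed and for the randomly permuted sample. So the difference tends to the same constant for both.

Let $\bar F_Q(t)=\Pr\{Q(G)\geq t\}$, which decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$. Convergence to a continuous distribution function is uniform. Hence, for either version of $T$, the variable $V_\infty$ converges in law to $\bar F_Q(Q(G+\theta))$, which has no atoms. By Lemma~\ref{lem:rank},
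\[
\beta_T(P_{n,\theta})\to E[\chi_Q(G+\theta)],\qquad\chi_Q=\psi\circ\bar F_Q\circ Q.
\]
The same holds for $S$ with $Q'$ in place of $Q$.

\emph{Comparison of the limits.} Put $\Delta=\chi_{Q'}-\chi_Q$. For $t\in(0,1)$, let $q_t,q_t'>0$ be such that the sets $\{Q\geq q_t\}$ and $\{Q'\geq q_t'\}$ both have Gaussian probability $t$. By Lemma~\ref{lem:rank}, there is a nonzero finite positive measure $\lambda$ on $(0,1)$ with $\psi(s)=\psi(1)+\int1\{s\leq t\}\,\lambda(\mathrm{d}t)$. Hence
\[
\Delta=\int\Delta_t\,\lambda(\mathrm{d}t),\qquad\Delta_t=1\{Q'\geq q_t'\}-1\{Q\geq q_t\}.
\]
We have $E[\Delta_t(G)]=0$, and $\Delta_t\cdot(Q-q_t)\leq0$ everywhere. The forms $Q/q_t$ and $Q'/q_t'$ are different, so by homogeneity there is a nonempty open set on which one is above $1$ and the other is below $1$. There the inequality is strict. It follows that
\[
E[\Delta(G)]=0,\qquad E[\Delta(G)Q(G)]<0.
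\]
Since $Q$ is a sum of squares of linear forms, some unit vector $e\in\mathcal{V}$ has $E[\Delta(G)(e^TG)^2]<0$. The function $\Delta$ is even and bounded, so
\[
\exp(s^2/2)\,E[\Delta(G+se)]=E[\Delta(G)\cosh(s\,e^TG)]=\frac{s^2}{2}E[\Delta(G)(e^TG)^2]+O(s^4).
\]
This is negative for a small fixed $s>0$. The alternatives $P_n=P_{n,se}$ give the first limit. Exchanging $Q$ and $Q'$ gives the alternatives $P_n'$.
\end{proof}

\end{document}
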